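# Minimaxity of Follow the Leader by waiting for a tie

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kotłowski proved that when experts draw binary losses independently from fixed distributions, Follow the Leader (FL) minimizes the expected loss averaged over permutations of the experts, in every trial and for all distributions. We prove this theorem without computing a likelihood. Compare the leader with another expert and let the game run on. If the two are ever tied, they become interchangeable. If they are never tied, the leader is at least as good as its rival. The minimaxity of FL for the expected regret, the pseudo-regret and the excess risk follows at once. We also recover the extensions to exponential families, bounded losses and multinomial loss vectors.

*Keywords:* Prediction with expert advice; Follow the Leader; Minimax strategy; Permutation invariance; Reflection principle

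## 1. Introduction

In prediction with expert advice [1], a learner repeatedly spreads a unit of weight over $K$ experts and pays the weighted average of their losses. The most obvious strategy, *Follow the Leader* (FL), puts all the weight on the experts who have lost the least so far. Kotłowski [2] showed that this strategy is exactly minimax when each expert has its own coin and its losses are independent tosses of that coin. His main result [2, Theorem 3] is stronger: if the coins are handed to the experts in uniformly random order, no strategy has smaller expected loss than FL in any trial, even one that knows the set of coins.

In this paper we give a simpler proof of that result. The proof in [2] expands the expected loss over all permutations, passes to log-odds, establishes a combinatorial inequality by induction on $K$, and treats deterministic coins by a limit. The simplest earlier proof we know of is the transposition argument from the theory of ranking and selection, developed by Bahadur [3], Bahadur and Goodman [4], Lehmann [5] and Eaton [6]. It avoids the induction. One writes out the likelihoods, pairs the permutations that differ by an exchange of two experts, factors the contribution of each pair, and finds its sign from the monotone likelihood ratio inequality

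$$
p^a(1-p)^{n-a}\,q^b(1-q)^{n-b}\;\ge\; q^a(1-q)^{n-a}\,p^b(1-p)^{n-b}
\qquad (p\le q,\ a\le b). \tag{1}
$$

In logarithmic form, (1) also settles the base case of the induction in [2].

We show that this inequality is not needed, and neither is the algebra leading to it. We exchange two experts only when they are *tied*. This is the case $a=b$, in which the two sides of (1) are the same product. When the experts are not tied, we wait until they are, and if that never happens, the one who stays ahead cannot have the worse coin. This last step is quickest to state with the law of large numbers, but linearity of expectation suffices. The proof never needs the formula for the probability of a loss sequence, and deterministic coins require no separate treatment.

We note that splitting paths at their first tie is an old idea. It underlies the reflection principle [7, Chapter III] and the work of Karlin and McGregor on coincidence probabilities [8]. The closest argument we know is Wallstrom's [9], who combines symmetry at the first tie with the limiting proportion of colors to compute the probability that a Pólya urn ever equalizes. Our contribution is to observe that this dichotomy proves the optimality of FL, and we are not aware of an earlier proof along these lines.

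We also note that related optimality results have been obtained elsewhere. Minimax regret rules for treatment choice were found by Schlag [10] and Stoye [11] for two treatments, and by Chen and Guggenberger [12] for any number. Hartline, Johnsen and Li [13, Theorem 9] proved that FL is the optimal prior-independent algorithm for independent binary rewards.

Section 2 fixes the notation, and Section 3 contains the whole proof of the main theorem. Sections 4–6 treat exponential families, bounded losses and dependent experts. We close in Section 7.

## 2. Problem setting

### 2.1. Stochastic experts

In trial $t=1,\dots,T$, the learner chooses a probability vector $\boldsymbol w_t$ over $K\ge2$ experts as a function of the *history* $\boldsymbol\ell^{t-1}=(\boldsymbol\ell_1,\dots,\boldsymbol\ell_{t-1})$. It then sees the loss vector $\boldsymbol\ell_t$ and pays $\boldsymbol w_t\cdot\boldsymbol\ell_t$. A strategy is a sequence $\boldsymbol\omega=(\boldsymbol w_1,\dots,\boldsymbol w_T)$ of such functions. We write $L_{n,k}=\sum_{s\le n}\ell_{s,k}$.

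Under $\boldsymbol P=(P_1,\dots,P_K)$, all losses are independent, and $\ell_{t,k}$ has distribution $P_k$ with finite mean $\mu_k$. The *expected regret*, *pseudo-regret* and *excess risk* are

$$
\begin{aligned}
R_{\rm reg}(\boldsymbol\omega,\boldsymbol P)&=\sum_{t=1}^T\mathbb E_{\boldsymbol P}[\boldsymbol w_t\cdot\boldsymbol\ell_t]-\mathbb E_{\boldsymbol P}\big[\min_k L_{T,k}\big],\\
R_{\rm pse}(\boldsymbol\omega,\boldsymbol P)&=\sum_{t=1}^T\mathbb E_{\boldsymbol P}[\boldsymbol w_t\cdot\boldsymbol\ell_t]-T\min_k\mu_k,\\
R_{\rm rsk}(\boldsymbol\omega,\boldsymbol P)&=\mathbb E_{\boldsymbol P}[\boldsymbol w_T\cdot\boldsymbol\ell_T]-\min_k\mu_k .
\end{aligned}
$$

The letter $R$ stands for any of the three. A strategy is *minimax* over a class of $\boldsymbol P$ if it minimizes the supremum of $R(\boldsymbol\omega,\boldsymbol P)$ over that class.

### 2.2. Permutations of the experts

For a permutation $\sigma$ of $\{1,\dots,K\}$ and a $K$-tuple $\boldsymbol v$, let $\sigma(\boldsymbol v)=(v_{\sigma(1)},\dots,v_{\sigma(K)})$. Histories are permuted trial by trial. The *permutation-averaged loss* is

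$$
\overline{\rm loss}_t(\boldsymbol w_t,\boldsymbol P)=\frac1{K!}\sum_\sigma\mathbb E_{\sigma(\boldsymbol P)}[\boldsymbol w_t\cdot\boldsymbol\ell_t].
$$

A strategy is *permutation invariant* if $\boldsymbol w_t(\sigma(\boldsymbol\ell^{t-1}))=\sigma(\boldsymbol w_t(\boldsymbol\ell^{t-1}))$ always holds. Applying $\sigma$ to losses drawn from $\boldsymbol P$ gives losses drawn from $\sigma(\boldsymbol P)$, and does not change what such a strategy pays. Hence, for a permutation invariant strategy,

$$
\mathbb E_{\sigma(\boldsymbol P)}[\boldsymbol w_t\cdot\boldsymbol\ell_t]=\mathbb E_{\boldsymbol P}[\boldsymbol w_t\cdot\boldsymbol\ell_t]=\overline{\rm loss}_t(\boldsymbol w_t,\boldsymbol P)\qquad\text{for all }\sigma. \tag{2}
$$

### 2.3. The FL strategy

The *leaders* in trial $t$ are the experts minimizing $L_{t-1,k}$. The strategy $\boldsymbol\omega^{\rm fl}$ takes $\boldsymbol w_t^{\rm fl}$ to be uniform over the leaders. Relabeling the experts relabels the leaders, so FL is permutation invariant.

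## 3. Binary losses

The following is Theorem 3 of [2].

**Theorem 1.** *Let $P_1,\dots,P_K$ be any distributions on $\{0,1\}$. For every strategy $\boldsymbol\omega$ and every $t=1,\dots,T$,*

$$
\overline{\rm loss}_t(\boldsymbol w_t^{\rm fl},\boldsymbol P)\le\overline{\rm loss}_t(\boldsymbol w_t,\boldsymbol P).
$$

*Consequently, by (2), $\mathbb E_{\boldsymbol P}[\boldsymbol w_t^{\rm fl}\cdot\boldsymbol\ell_t]\le\mathbb E_{\boldsymbol P}[\boldsymbol w_t\cdot\boldsymbol\ell_t]$ whenever $\boldsymbol\omega$ is permutation invariant.*

**Proof.** Draw $\sigma$ uniformly, give expert $k$ the coin with mean $m_k=\mu_{\sigma(k)}$, and let the experts toss their coins forever. Then $\overline{\rm loss}_t(\boldsymbol w_t,\boldsymbol P)=\mathbb E[\boldsymbol w_t(\boldsymbol\ell^{t-1})\cdot\boldsymbol m]$. So fix a history $h$ of $t-1$ trials that has positive probability, a leader $i$, and another expert $j$. It suffices to show that

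$$
\mathbb E[m_j-m_i\mid h]\ge0. \tag{3}
$$

Starting from $h$, wait for the first $n\ge t-1$ with $L_{n,i}=L_{n,j}$.

*Suppose the tie comes,* and let $g$ be the history up to that moment. In $g$, experts $i$ and $j$ have the same number of ones and the same number of zeros, so exchanging their coins does not change the probability of $g$. The exchange preserves the uniform distribution of $\sigma$ and reverses the sign of $m_j-m_i$. Hence $\mathbb E[m_j-m_i\mid g]=0$.

*Suppose the tie never comes.* The integer $L_{n,j}-L_{n,i}$ starts out nonnegative, moves by at most one per trial and avoids zero, so it stays positive. Dividing by $n$ and applying the law of large numbers for each $\sigma$, we get $m_j-m_i\ge0$ almost surely on this event.

The countably many first-tie histories $g$, together with the event of no tie, partition the continuations of $h$. Averaging over them gives (3). □

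**Remark.** The law of large numbers can be avoided. Put $D_n=L_{n,j}-L_{n,i}$. For any history $g$ of $s\le n$ trials with positive probability, linearity of expectation gives

$$
\mathbb E[D_n\mid g]=D_s+(n-s)\,\mathbb E[m_j-m_i\mid g]. \tag{4}
$$

Continue $h$ only until trial $n$. Given a first-tie history, (4) is zero, and if there is no tie, then $D_n>0$. Thus $\mathbb E[D_n\mid h]\ge0$ for all $n\ge t-1$. By (4), this is an affine function of $n$, so its slope is nonnegative, which is (3).

Minimaxity [2, Corollary 5] is now immediate.

**Corollary 2.** *For each of the three measures, FL is minimax over binary losses. Moreover, $R(\boldsymbol\omega^{\rm fl},\boldsymbol P)\le R(\boldsymbol\omega,\boldsymbol P)$ for every binary $\boldsymbol P$ and every permutation invariant $\boldsymbol\omega$.*

**Proof.** The term subtracted in the definition of $R$ depends neither on the strategy nor on the order of $P_1,\dots,P_K$. So (2) and Theorem 1 give, for every $\boldsymbol\omega$,

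$$
R(\boldsymbol\omega^{\rm fl},\boldsymbol P)\le\frac1{K!}\sum_\sigma R(\boldsymbol\omega,\sigma(\boldsymbol P)). \tag{5}
$$

The right-hand side is at most the worst-case value of $R$ for $\boldsymbol\omega$. If $\boldsymbol\omega$ is permutation invariant, it equals $R(\boldsymbol\omega,\boldsymbol P)$. □

This deduction applies to any class of distributions that is closed under permutations and satisfies the inequality of Theorem 1.

## 4. Exponential families

Let $P_\theta({\rm d}x)=e^{\theta x-\psi(\theta)}\nu({\rm d}x)$, where $\nu$ is a measure on the real line and $\theta$ ranges over any set $\Theta_0$ on which the normalizer $\psi$ and the mean are finite. The mean is the derivative of the convex function $\psi$, so it is nondecreasing in $\theta$.

The gap between two experts can now jump over zero. However, the trials after $h$ are only a device of the proof, and we may replace them by trials in which it cannot. This gives Theorem 6 and Corollary 7 of [2].

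**Theorem 3.** *Theorem 1 and Corollary 2 hold for the class of all $\boldsymbol P=(P_{\theta_1},\dots,P_{\theta_K})$ with $\theta_1,\dots,\theta_K\in\Theta_0$.*

**Proof.** Define $\sigma$ and $\boldsymbol m$ as before, and fix a history $h$, a leader $i$ and another expert $j$. We must show (3). Since $\sum_k\psi(\theta_{\sigma(k)})$ does not depend on $\sigma$, the probability of $\sigma$ given $h$ is proportional to $\exp(\sum_k\theta_{\sigma(k)}L_{t-1,k})$.

Let $d=L_{t-1,j}-L_{t-1,i}\ge0$. Continue $h$ with artificial trials, i.i.d. given $\sigma$. Each charges a loss of $d$ to exactly one of $i$ and $j$, with probabilities proportional to $e^{d\theta_{\sigma(i)}}$ and $e^{d\theta_{\sigma(j)}}$, and nothing to anyone else. After $r\ge0$ such trials, ending with cumulative losses $L'_k$, the conditional probability of $\sigma$ is proportional to

$$
\big(e^{d\theta_{\sigma(i)}}+e^{d\theta_{\sigma(j)}}\big)^{-r}\exp\Big(\sum_k\theta_{\sigma(k)}L'_k\Big).
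$$

At the first tie $L'_i=L'_j$, this is unchanged by exchanging $\sigma(i)$ and $\sigma(j)$, so $m_j-m_i$ has conditional mean zero.

The gap $L'_j-L'_i$ starts at $d$ and moves by $\pm d$, so if no tie comes, it stays positive. Almost surely on this event, the law of large numbers shows that its mean step given $\sigma$ is nonnegative. This means $\theta_{\sigma(j)}\ge\theta_{\sigma(i)}$, and hence $m_j\ge m_i$. Averaging gives (3). □

## 5. Bounded losses

For losses in $[0,1]$, replace each $\ell_{t,k}$ independently by a bit $b_{t,k}$ that equals one with probability $\ell_{t,k}$. The *binarized FL* strategy $\boldsymbol\omega^{\rm bfl}$ plays $\mathbb E[\boldsymbol w_t^{\rm fl}(\boldsymbol b^{t-1})\mid\boldsymbol\ell^{t-1}]$. For completeness we include the reduction of [2, Theorem 10], to which we add nothing new. The same device appears in [10,11].

**Corollary 4.** *For each of the three measures, binarized FL is minimax over all $K$-tuples of distributions on $[0,1]$.*

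**Proof.** The bits have law $\boldsymbol P^{\rm bin}$, the tuple of Bernoulli distributions with the same means as $\boldsymbol P$. Thus in every trial $\boldsymbol\omega^{\rm bfl}$ has the same expected loss under $\boldsymbol P$ as $\boldsymbol\omega^{\rm fl}$ has under $\boldsymbol P^{\rm bin}$. Jensen's inequality, applied given the losses, yields $\mathbb E[\min_k\sum_{t\le T}b_{t,k}]\le\mathbb E[\min_kL_{T,k}]$. Together with (5), this gives for every $\boldsymbol\omega$

$$
R(\boldsymbol\omega^{\rm bfl},\boldsymbol P)\le R(\boldsymbol\omega^{\rm fl},\boldsymbol P^{\rm bin})\le\max_\sigma R(\boldsymbol\omega,\sigma(\boldsymbol P^{\rm bin})).
$$

Each $\sigma(\boldsymbol P^{\rm bin})$ belongs to the class, and the claim follows. □

## 6. Dependent experts

The proof of Theorem 1 used independence between experts only to exchange two of them at a tie. That exchange remains valid for some joint distributions. Let the loss vectors be i.i.d. on $\{0,1\}^K$ with a law of the form

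$$
P(\boldsymbol\ell)=c(\ell_1+\dots+\ell_K)\prod_k p_k^{\ell_k}, \tag{6}
$$

where $c\ge0$, $p_k\ge0$ and $0^0=1$. Here $\sigma(P)$ is the law of $\sigma(\boldsymbol\ell)$, obtained by replacing $p_k$ with $p_{\sigma(k)}$. Taking $c$ to be the indicator of the value $1$ gives the multinomial model of [2, Theorem 11 and Corollary 12].

**Theorem 5.** *Theorem 1 holds for every distribution of the form (6). Corollary 2 holds for every class of such distributions closed under permutations, including the multinomial class.*

**Proof.** Under $\sigma(P)$, the probability of a history of $n$ trials is $\prod_kp_{\sigma(k)}^{L_{n,k}}$ times a factor that does not depend on $\sigma$. If $L_{n,i}=L_{n,j}$, it is unchanged by exchanging $\sigma(i)$ and $\sigma(j)$. The rest of the proof of Theorem 1 applies as written, with $\mu_k$ the mean of the $k$-th coordinate under $P$. □

## 7. Conclusions and open problem

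The optimality of FL for binary losses follows from two facts: tied experts are interchangeable, and an expert who stays ahead forever is at least as good as its rival. No inequality between likelihoods is required.

**Open problem.** The second fact holds under any dependence between experts, but the first does not. For example, let $P$ give probability $1/3$ to $(0,0,1)$ and $2/3$ to $(1,1,0)$, and permute the experts at random. After seeing these two vectors, which form the history singled out in [2, Section 6], all three experts are tied. Yet the learner knows that the third has mean $1/3$ and the others have mean $2/3$. Kotłowski [2] asks for a minimax strategy against arbitrary joint distributions on $\{0,1\}^K$. Our argument does not answer this question, but it shows that the only obstacle to extending Theorem 1 is the information a history carries about experts who are tied.
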